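# Simultaneously Near-Optimal Regret for All Agents in Common-Reward Adversarial Bandits over Unknown Directed Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study $N$ agents that play the same $K$-armed adversarial bandit for $T$ rounds and relay messages of unrestricted size over a directed time-varying network. The graph sequence is fixed in advance, is unknown to the agents, and need not be connected in any sense. We determine the optimal regret of each agent on each such network up to a factor $O(\ln^6(NKT))$. Every time interval is given a cost that depends on its length and on how many agents can reach the given agent within it. Against an oblivious opponent, the optimal regret is the square root of the largest cost. Against an adaptive opponent, it is the square root of the largest total cost of disjoint intervals. For each type of opponent, one distributed policy attains these rates for all agents at once. The lower bounds hold even if the network is known and all other agents work only for the given agent.

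**key words:** *cooperative adversarial bandit, directed time-varying network, individual regret, minimax optimality*

## 1. Introduction

In the adversarial bandit problem, a player repeatedly selects one of $K$ arms and sees only the reward of that arm. The Exp3 policy has regret $O(\sqrt{KT\ln K})$, which is optimal up to the logarithm [1]. Agents that face the same rewards can do better by pooling observations, and the gain depends on their communication network.

Cesa-Bianchi et al. analyzed Exp3-Coop, whose average regret has leading term $K^{1/4}\sqrt{T\ln K}$ on any connected graph [2]. Bar-On and Mansour obtained individual regret $\tilde O(\sqrt{(1+K/n)T})$ for an agent with a neighborhood of size $n$ [3]. Yi and Vojnović studied link delays and lower bounds when a message carries only the sender's current data [4]. These works assume a fixed undirected network and an oblivious opponent. On fixed undirected networks, near-optimal rates are also known for gossip with agent-dependent losses [5], and diameter-free bounds are known for stochastic rewards [6].

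Nakamura, Hayashi, and Inuiguchi moved the problem to directed time-varying networks [7]. The bound that they state does not involve the network and, per agent, has the single-player order. They ask how regret depends on connectivity and on the number of agents.

One-way links create a conflict of interest. An agent depends on exploration by upstream agents, which may not know that it exists and must keep their own regret small. It cannot ask them to copy its distribution, as the centers in [3] do. Free riding of this kind was studied for stochastic rewards in [8].

We show that, for common rewards, this conflict costs only logarithmic factors. Without knowing the graphs, every agent nearly attains the regret that it could reach if the whole network were organized for its benefit. We give this regret explicitly for both types of opponent, which answers the question of [7] for common rewards and unrestricted messages.

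The main idea is to coordinate through a statistic of the rewards that we call the *comeback*. It measures how far an arm has fallen behind and then recovered. While the comeback is small, an elimination rule suffices. When it grows, an agent that follows the recovering arm earns enough to pay for wider exploration. Hence an agent that sees a large comeback knows that all other agents are exploring widely, although it cannot contact them.

Several tools are borrowed. We use the observation probabilities and the drift argument of [2], implicit exploration [9], [10], exponential weights over advisers [1], and specialists [11]. Sampling discarded arms at decreasing rates appears in [12], [13], and paying for a change of scale with negative regret appears in [14]. Our random heights are those of skip lists [15], and small pools of experts are used in [16]. The lower bounds build on [1] and on the block construction for delayed feedback [17].

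Section 2 gives the model and the policy. Section 3 proves the upper and lower bounds. Section 4 evaluates them on examples, and Sect. 5 concludes.

## 2. Distributed Comeback Policy

### 2.1 Model and network costs

Let $\mathcal V=\{1,\dots,N\}$, $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and $\mathcal T=\{1,\dots,T\}$. The directed graphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ are arbitrary but do not depend on the play.

In round $t$, the opponent first sets $X(t)\in[0,1]^K$. Each agent $i$ then chooses an arm $k_i(t)$, receives $X_{k_i(t)}(t)$, and sends a message along its outgoing links in $\mathcal G(t)$. An *oblivious* opponent fixes all rewards in advance. An *adaptive* opponent may use everything that happened in earlier rounds.

For $1\le s<t\le T+1$, let $\mathcal S_i(s,t)$ consist of $i$ and all agents from which information can travel to $i$ during rounds $s,\dots,t-1$, crossing at most one link per round. Then

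$$
\begin{aligned}
\mathcal S_i(s',t')&\subseteq\mathcal S_i(s,t)&&\text{if } s\le s'<t'\le t,\\
\mathcal S_j(s,r)&\subseteq\mathcal S_i(s,t)&&\text{if } s<r<t,\ j\in\mathcal S_i(r,t).
\end{aligned}\tag{1}
$$

The cost $c_i(s,t)$ of the interval $[s,t)$ is defined by

$$
\kappa_i(s,t)=\max\Big\{1,\frac K{|\mathcal S_i(s,t)|}\Big\},\qquad c_i(s,t)=(t-s)\min\{t-s,\kappa_i(s,t)\}.
$$

Set $M_i(1)=C_i(1)=1$ and, for $t\ge2$,

$$
M_i(t)=\max_{1\le s<r\le t}c_i(s,r),\qquad C_i(t)=\max_{1=t_0<\dots<t_m=t}\ \sum_{b=1}^m c_i(t_{b-1},t_b),\tag{2}
$$

where $m$ is arbitrary. Both are nondecreasing, and $t-1\le M_i(t)\le C_i(t)$. We write $M_i=M_i(T+1)$ and $C_i=C_i(T+1)$.

In our policy, agent $j$ draws $k_j(t)$ from a distribution $p_j(t)$, independently of the other draws. It creates the record $(j,t,k_j(t),X_{k_j(t)}(t),p_j(t))$ and forwards all records that it holds. At the start of round $t$, agent $i$ holds the round-$s$ records of exactly the agents in $\mathcal S_i(s,t)$. It can therefore compute (2).

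The policy has two modes. **Mode O**, for oblivious opponents, uses $Q_i(t)=M_i(t)$. **Mode A**, for adaptive opponents, uses $Q_i(t)=C_i(t)$. Given $\delta\in(0,1]$, the parameters are

$$
\Lambda=\Big\lceil20\log_2\frac{NKT}\delta\Big\rceil,\quad \alpha=\frac1{c_1\Lambda^2},\quad h=\frac{35\Lambda}{\alpha^2},\quad H_i(t)=h\sqrt{Q_i(t)},\tag{3}
$$

where $c_1\ge200$ is a sufficiently large absolute constant. A common upper bound on $N$ may replace $N$. We omit the index $i$ when only one agent is involved.

### 2.2 Estimation and epochs

Let $G_k(t)=\sum_{s<t}X_k(s)$ and $G^*(t)=\max_kG_k(t)$. An arm attaining this maximum is a *leader* at time $t$. The deficit of arm $k$, its largest past deficit, and the comeback are

$$
\Delta_k(t)=G^*(t)-G_k(t),\quad \Gamma_k(t)=\max_{r\le t}\Delta_k(r),\quad \sigma(t)=\max_{k,\ r\le t}\phi(\Gamma_k(r),\Delta_k(r)).
$$

Here $\phi(x,y)=xe^{-\Lambda y/x}$ and $\phi(0,y)=0$. For $x,y\ge0$, $\phi$ is nondecreasing in $x$ and nonincreasing in $y$.

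Given sets of agents $S(s)$, let $O_k(s)$ indicate that some agent of $S(s)$ chose $k$ in round $s$, and put

$$
o_k(s)=1-\prod_{j\in S(s)}(1-p_{j,k}(s)).
$$

At the start of round $t$, agent $i$ takes $S(s)=\mathcal S_i(s,t)$ and $\gamma=Q_i(t)^{-1/2}$, and computes

$$
\begin{aligned}
\underline G_k(t)&=\sum_{s<t}\frac{X_k(s)O_k(s)}{o_k(s)+\gamma}-\frac\Lambda\gamma,\\
\overline G_k(t)&=t-1-\sum_{s<t}\frac{(1-X_k(s))O_k(s)}{o_k(s)+\gamma}+\frac\Lambda\gamma.
\end{aligned}\tag{4}
$$

From these it forms

$$
\begin{aligned}
\underline\Delta_k(t)&=\max\{0,\max_a\underline G_a(t)-\overline G_k(t)\},&\overline\Delta_k(t)&=\max_a\overline G_a(t)-\underline G_k(t),\\
\underline\Gamma_k(t)&=\max_{r\le t}\underline\Delta_k(r),&\hat\sigma(t)&=\max_{k,\ r\le t}\phi(\underline\Gamma_k(r),\overline\Delta_k(r)).
\end{aligned}
$$

Each agent divides time into its own *epochs*, each with a *scale* $F$. A new epoch starts at $t=1$ and whenever $\max\{H(t),\hat\sigma(t)\}\ge4F$. The scale is then set to this maximum. The new epoch is *active* if $\hat\sigma(t)>H(t)$ and *passive* otherwise. The first epoch is passive.

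### 2.3 Choice of arms

Let $x_k(t)=F/(F+\underline\Gamma_k(t))$ and $\mathcal K(t)=\{k:\underline\Gamma_k(t)\le50F\}$. The exploration distribution is

$$
\nu_k(t)=\frac{x_k(t)}K+\Big(1-\sum_a\frac{x_a(t)}K\Big)\frac{\mathbf 1\{k\in\mathcal K(t)\}}{|\mathcal K(t)|}.\tag{5}
$$

In a passive epoch, $p(t)=\nu(t)$. In an active epoch,

$$
p(t)=(1-\alpha)q(t)+\alpha\nu(t),
$$

where $q(t)$ is defined as follows. Let $u$ be the first round of the epoch and $\beta=h/(8F)$. Each adviser $a$ in a finite set $\mathcal A$ proposes a distribution $\xi_a(t)$ on the arms. Round $s$ is evaluated at a time $\tau(s)>s$ from the records of a set $S(s)$. The agent uses

$$
\begin{gathered}
\hat\ell_a(s)=\sum_k\xi_{a,k}(s)\frac{(1-X_k(s))O_k(s)}{o_k(s)+\beta},\\
w_a(t)\propto\exp\Big(-\beta\sum_{s\ge u:\ \tau(s)\le t}\hat\ell_a(s)\Big),\qquad q(t)=\sum_aw_a(t)\xi_a(t),
\end{gathered}\tag{6}
$$

where the weights sum to one.

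The advisers are built from *plans*. Write $\mathbf e_k$ for the point mass on arm $k$. A plan $\pi$, indexed by $(a,a',k,m,s)\in\mathcal K^3\times\mathcal T^2$, is the sequence

$$
\pi(t)=\mathbf e_a\quad(t<s),\qquad \pi(t)=(1-1/m)\mathbf e_{a'}+\mathbf e_k/m\quad(t\ge s).
$$

**Mode A.** The advisers are the plans. Plan $\pi$ proposes $\pi(t)$ if $\langle\pi(t),\underline\Gamma(t)\rangle\le50F$, and the uniform distribution on $\mathcal K(t)$ otherwise. Let $\tau(s)$ be the first $t\in(s,T]$ with $t-s\ge\kappa_i(s,t)$, or $T+1$ if there is none. Set $S(s)=\mathcal S_i(s,\tau(s))$. By (1), $\tau$ is nondecreasing.

**Mode O.** Set $\tau(s)=s+1$ and $S(s)=\{i\}$. Before round 1, the agent gives each plan an independent integer height $\lambda_\pi$ with $\Pr(\lambda_\pi\ge l)=2^{-l}$ for $l\ge0$. Let

$$
\hat U_\pi(t)=\max_{u\le r\le t}\langle\pi(r),\underline\Gamma(r)\rangle,\qquad \hat Y_\pi(t)=\sum_{r=u}^{t-1}\langle\pi(r),\underline G(r+1)-\underline G(r)\rangle.\tag{7}
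$$

- A plan is *eligible* if $\hat U_\pi(t)\le(50+\lambda_\pi/\Lambda)F$.
- An eligible plan $\pi$ is a *contender* if $\hat Y_\pi(t)>\hat Y_{\pi'}(t)+500\alpha F$ for every eligible $\pi'$ of greater height.
- The advisers are the pairs $(\pi,r)$ with $r\in\mathcal T$. Such a pair is *on duty* if $t\ge r$ and $\pi$ is a contender, and it then proposes $\pi(t)$.
- All other advisers propose the $w(t)$-weighted mean of the on-duty proposals. This mean therefore equals $q(t)$.

If $\mathcal K(t)$ is empty or nobody is on duty, the uniform distribution on $\mathcal K$ replaces the undefined one. Neither case occurs on the high-probability event used below.

## 3. Regret Analysis

The regret and pseudo-regret of agent $i$ are

$$
\mathrm{Regret}_i=G^*(T+1)-\sum_{t\in\mathcal T}X_{k_i(t)}(t),\qquad \overline{\mathrm{Regret}}_i=\max_k\mathbb E\sum_{t\in\mathcal T}\big(X_k(t)-X_{k_i(t)}(t)\big).
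$$

**Theorem 1:** Fix any graph sequence. Suppose that all agents use mode O against an oblivious opponent, or mode A against an adaptive opponent. With probability at least $1-\delta$, every $i\in\mathcal V$ satisfies

$$
\mathrm{Regret}_i=O(\Lambda^6\sqrt{M_i})\ \text{ in mode O},\qquad \mathrm{Regret}_i=O(\Lambda^6\sqrt{C_i})\ \text{ in mode A},
$$

with absolute constants. For $\delta=1/T$, the same bounds hold for $\overline{\mathrm{Regret}}_i$.

**Proof:** In Steps 1–7, the constants in $O(\cdot)$ do not depend on $c_1$.

*Step 1: Concentration.* Let $\mathcal F_s$ contain everything determined before the draws of round $s$, including $X(s)$. Let the sets $S(s)$ be deterministic, and let $y(s)\ge0$ be an $\mathcal F_s$-measurable vector with $\bar y(s)=\sum_ky_k(s)\le1$. For $\gamma>0$, put

$$
Z(s)=\sum_k\frac{y_k(s)O_k(s)}{o_k(s)+\gamma},\qquad b(s)=\sum_k\frac{\gamma y_k(s)}{o_k(s)+\gamma}.
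$$

Each of the following holds for all partial sums with probability at least $1-e^{-\Lambda}$:

$$
\sum_s(Z(s)-\bar y(s))\le\Lambda/\gamma,\tag{8}
$$

$$
\sum_s(\bar y(s)-Z(s))\le\Lambda/\gamma+2\sum_sb(s).\tag{9}
$$

Indeed, convexity and $e^{\gamma/(o+\gamma)}\le1+\gamma/o$ give $\mathbb E[e^{\gamma Z}\mid\mathcal F_s]\le1+\gamma\bar y$. Also $\mathbb E[Z\mid\mathcal F_s]=\bar y-b$, and the Cauchy–Schwarz inequality gives $\gamma\mathbb E[Z^2\mid\mathcal F_s]\le b$. Hence $\mathbb E[e^{-\gamma Z}\mid\mathcal F_s]\le e^{-\gamma(\bar y-2b)}$. The maximal inequality for nonnegative supermartingales proves both claims. The sums may start at a stopping time at which $\gamma$ is known.

For each $i,k,t$, we apply (8) to (4) with $y=X_k\mathbf e_k$ and $y=(1-X_k)\mathbf e_k$, and (9) with $y=\mathbf e_k$. This gives

$$
\underline G_k(t)\le G_k(t)\le\overline G_k(t),\qquad \overline G_k(t)-\underline G_k(t)\le\frac{3\Lambda}\gamma+2\sum_{s<t}\frac\gamma{o_k(s)+\gamma}.\tag{10}
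$$

We also use $|\mathcal A|+2$ instances of (8) and (9) per active epoch in Step 2, the height events in Step 7, and one Azuma–Hoeffding bound per agent in Step 8. In total there are at most $8\Lambda(NKT)^6$ events, each failing with probability at most $2^{-\Lambda}$. All hold with probability at least $1-\delta$, and we assume from now on that they do.

In particular, every agent has $\underline\Delta_k\le\Delta_k\le\overline\Delta_k$, $\underline\Gamma_k\le\Gamma_k$, and $\hat\sigma\le\sigma$. Note that $1/o_k\le1+1/\sum_{j\in S(s)}p_{j,k}$. If all agents in $S(s)$ have scale at least $f$ in round $s$, then (5) yields

$$
\frac1{o_k(s)}\le1+\frac K{\alpha|S(s)|}\Big(1+\frac{\Gamma_k(s)}f\Big).\tag{11}
$$

*Step 2: Exponential weights.* Consider an active epoch $[u,v)$, and put $d(s)=\tau(s)-s$ and $\ell_k=1-X_k$. Let $\tilde w(t)$ be the weights in (6) with all rounds $u\le s<t$ included, and let $\tilde q(t)=\sum_a\tilde w_a(t)\xi_a(t)$. Both are $\mathcal F_t$-measurable. We claim that if $t\le v$ and $\beta d(s)\le1$ on $[u,t)$, then every adviser $a$ satisfies

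$$
\sum_{s=u}^{t-1}\langle\xi_a(s)-q(s),X(s)\rangle\le\frac{4\Lambda}\beta+\beta\sum_{s=u}^{t-1}\Big(d(s)+4\sum_k\frac{\tilde q_k(s)}{o_k(s)}\Big).\tag{12}
$$

Let $z(s)=\sum_a\tilde w_a(s)(1-e^{-\beta\hat\ell_a(s)})$. Telescoping the logarithm of the unnormalized total weight and using (8), we get

$$
\sum_sz(s)\le\ln|\mathcal A|+\beta\sum_s\hat\ell_a(s)\le2\Lambda+\beta\sum_s\langle\xi_a(s),\ell(s)\rangle.
$$

Concavity and $y/(1+y)\le1-e^{-y}\le y$ give

$$
\sum_k\frac{\tilde q_k\ell_kO_k}{o_k+2\beta}\le\frac{z(s)}\beta\le\sum_k\frac{\tilde q_kO_k}{o_k+\beta}.
$$

Applying (9) with $\gamma=2\beta$ to the left side, we obtain

$$
\sum_s\langle\tilde q(s)-\xi_a(s),\ell(s)\rangle\le\frac{3\Lambda}\beta+4\beta\sum_s\sum_k\frac{\tilde q_k(s)}{o_k(s)}.
$$

Since $\tilde w_a(s+1)\ge\tilde w_a(s)e^{-\beta\hat\ell_a(s)}$, the total variation distance between $\tilde w(s)$ and $\tilde w(s+1)$ is at most $z(s)$. Rounds are evaluated in order, so replacing $\tilde q$ by $q$ adds at most $\sum_sd(s)z(s)$ to the loss. By (8) with $y=\min\{1,\beta d(s)\}\tilde q(s)$, this is at most $\beta\sum_sd(s)+\Lambda/\beta$. This proves (12).

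*Step 3: Accuracy on an arbitrary network.* We show that, for all $i,k,t$,

$$
\overline G_k(t)-\underline G_k(t)\le\alpha\big(H_i(t)+\Gamma_k(t)\big).\tag{13}
$$

The reason is that the informants of a poorly connected agent are poorly connected themselves, and so have large scales.

Write $Q=Q_i(t)$ and $\Gamma=\Gamma_k(t)$. The function $s\mapsto\kappa_i(s,t)$ is nondecreasing with values in $[1,K]$. Split $[1,t)$ into at most $\Lambda$ intervals, on each of which $D\le\kappa_i(s,t)<2D$ for a power of two $D$.

Take one such interval $[s_0,s_0+L)$. By (1), $Q\ge L\min\{L,D\}$. Its first $\min\{L,D\}$ rounds thus contribute at most $\sqrt Q$ to the sum in (10).

Any other round is $s=s_0+n$ with $D\le n<L$, and then $LD\le Q$. For $j\in\mathcal S_i(s,t)$, (1) gives $\kappa_j(s_0,s)\ge D$, so $Q_j(s)\ge nD$. The scale of $j$ exceeds $H_j(s)/4\ge h\sqrt{nD}/4$. By (11),

$$
\frac1{o_k(s)}\le\frac{3D}\alpha+\frac{8\Gamma}{\alpha h}\sqrt{\frac Dn}.
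$$

Since $\gamma=Q^{-1/2}$, these rounds contribute at most $3\sqrt Q/\alpha+16\Gamma/(\alpha h)$. The whole interval contributes at most $16(H_i(t)+\Gamma)/(\alpha h)$. Hence the width in (10) is at most $35\Lambda(H_i(t)+\Gamma)/(\alpha h)$, which is (13).

*Step 4: Agreement on the scale.* If $\Lambda\Delta_k\le\Gamma_k$, then $\sigma\ge\Gamma_k/e$. Thus, in all cases,

$$
\Gamma_k(t)\le3\sigma(t)+\Lambda\Delta_k(t).\tag{14}
$$

By (13), (14), and $\alpha\Lambda\le1$, both $\max_a\overline G_a$ and $\max_a\underline G_a$ are within $\alpha(H+3\sigma)$ of $G^*$. Since $H$, $\sigma$, and $\Gamma_k$ are nondecreasing, it follows that

$$
\max\{\overline\Delta_k-\Delta_k,\ \Delta_k-\underline\Delta_k,\ \Gamma_k-\underline\Gamma_k\}\le\alpha(2H+3\sigma+\Gamma_k).\tag{15}
$$

Suppose that $\sigma(t)>H(t)$, and let $(k,r)$ attain $\sigma(t)$. Then $\Gamma_k(r)\ge\sigma(t)$, so the errors (15) at time $r$ are at most $6\alpha\Gamma_k(r)$. Therefore

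$$
\hat\sigma(t)\ge(1-6\alpha)\exp\Big(-\frac{12\alpha\Lambda}{1-6\alpha}\Big)\sigma(t)\ge\frac{\sigma(t)}2.
$$

So $\sigma\le2\max\{H,\hat\sigma\}$ always holds. In any epoch $[u,v)$ of any agent, with scale $F$, we obtain for $u\le t<v$

$$
H(t)<4F,\qquad\sigma(u)\le2F,\qquad\sigma(t)\le8F,\tag{16}
$$

$$
\Gamma_k(t)\le\underline\Gamma_k(t)+\alpha(32F+\Gamma_k(t)),\qquad\Gamma_k(t)+1\le2\underline\Gamma_k(t)+F.\tag{17}
$$

By (14) and (16), $\mathcal K(t)$ contains every current leader.

We also have

$$
\sigma(v)\le16F.\tag{18}
$$

To see this, consider $\phi(\Gamma_k(v),\Delta_k(v))$. If $\Gamma_k$ increases at $v$, it is at most $Te^{-\Lambda}\le1$. If $\Gamma_k(v)<2\Lambda$, it is at most $2\Lambda\le F$. Otherwise it is at most $e^{1/2}\sigma(v-1)$, because $\Delta_k$ changes by at most one per round.

*Step 5: The cost of exploration and the value of a comeback.* For a sequence of distributions $y(t)$ on an epoch $[u,v)$, define

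$$
\mathrm{Lag}(y)=G^*(v)-G^*(u)-\sum_{t=u}^{v-1}\langle y(t),X(t)\rangle=\sum_{t=u}^{v-1}\langle y(t),\Delta(t+1)-\Delta(t)\rangle.
$$

For any nonnegative $y$, with $y(v)$ taken to be zero, summation by parts and (17) bound the last sum by

$$
\sum_{t=u}^{v-1}\sum_k\big(y_k(t)-y_k(t+1)\big)_+\big(2\underline\Gamma_k(t)+F\big).
$$

We apply this to the two terms of (5). In the first, $x_k$ is nonincreasing, lies in $[1/(1+T),1]$, and satisfies $2\underline\Gamma_k+F\le2F/x_k$. This term contributes at most $2F(1+\ln(1+T))$.

The second term decreases only when $k$ leaves $\mathcal K(t)$ or the epoch ends, and then by at most $1/|\mathcal K(t)|$. It contributes at most $101F(1+\ln K)$. Hence

$$
\mathrm{Lag}(\nu)\le103\Lambda F.\tag{19}
$$

Next, every active epoch has a plan $\pi^*$ such that $\langle\pi^*(t),\Gamma(t)\rangle\le50F$ on $[u,v)$ and

$$
\mathrm{Lag}(\pi^*)\le-\frac F{3\Lambda}\,\mathbf 1\{\text{an active epoch starts at }v\}.\tag{20}
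$$

By (14) and (18), a leader $a$ at any time $s\le v$ has $\Gamma_a(t)\le48F$ for $t\le s$. If no active epoch starts at $v$, the plan that always plays a leader at time $v$ suffices.

Otherwise $\hat\sigma(v)\ge4F>\hat\sigma(v-1)$, so some arm $k$ has $\phi(\Gamma,\Delta_k(v))\ge4F$, where $\Gamma=\Gamma_k(v)$. Let $s$ be the first time in $[u,v]$ with $\Gamma_k(s)=\Gamma$. Then $\phi(\Gamma,\Delta_k(s))\le2F$: this follows from (16) if $s=u$, and from $\Delta_k(s)=\Gamma$ if $s>u$. Consequently $s<v$ and

$$
\Delta_k(s)-\Delta_k(v)\ge\frac{\Gamma\ln2}\Lambda.
$$

Let $a$ and $a'$ be leaders at times $s$ and $v$, and let $m=\lceil\Gamma/F\rceil\le2\Gamma/F$. The plan $(a,a',k,m,s)$ satisfies $\langle\pi^*(t),\Gamma(t)\rangle\le49F$. The two leaders contribute nonpositive lag, and arm $k$ contributes at most $-\Gamma\ln2/(m\Lambda)\le-F/(3\Lambda)$. This proves (20).

Steps 6 and 7 show that, in every active epoch,

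$$
\mathrm{Lag}(q)\le\mathrm{Lag}(\pi^*)+O(\alpha\Lambda F).\tag{21}
$$

Write $Q=Q_i(v-1)$. By (3) and (16), $2\sqrt Q\le1/\beta\le\alpha^2F/\Lambda$.

*Step 6: Mode A.* If $s<r<\tau(s)$, then $c_i(s,r)=(r-s)^2$. Let $v'$ be the first round of the epoch with $\tau(v')\ge v$. Then $v-v'$, and each $d(s)$ with $u\le s<v'$, is at most $1+\sqrt Q\le1/\beta$.

To bound the total delay, partition $[1,v-1)$ by $t_0=1$ and $t_b=\min\{\tau(t_{b-1}),v-1\}$. Let $L_b=t_b-t_{b-1}$, with $L_b=0$ after the last part. Splitting the last round off each part shows that

$$
Q\ge\sum_b\big((L_b-1)^2+1\big)\ge\frac12\sum_bL_b^2,
$$

where the sums run over the parts. A round $s\in[u,v')$ in part $b$ has $d(s)\le L_b+L_{b+1}$. Hence $\sum_{s=u}^{v'-1}d(s)\le2\sum_bL_b^2\le4Q$.

Because the epoch is active, $F=\hat\sigma(u)\le\sigma(s)$ for $s\ge u$. By (16), *every agent in the network* has scale at least $F/8$ in round $s$. By (17), every proposal $\xi$ satisfies $\langle\xi,\Gamma(s)\rangle\le101F$. Moreover, $K/|S(s)|\le d(s)$ for $u\le s<v'$. Thus (11) gives

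$$
\sum_k\frac{\tilde q_k(s)}{o_k(s)}\le\frac{810\,d(s)}\alpha.
$$

Plan $\pi^*$ always proposes $\pi^*(s)$. We apply (12) on $[u,v')$ and charge one for each remaining round. The result is

$$
\mathrm{Lag}(q)-\mathrm{Lag}(\pi^*)=O(\Lambda/\beta+\beta Q/\alpha)=O(\alpha F).
$$

*Step 7: Mode O.* Define $U_\pi$ and $Y_\pi$ as in (7), with $\Gamma$ and $G$ in place of their estimates. Consider the sets

$$
\{\pi:\ U_\pi(t)\le U_{\pi_1}(t),\ Y_\pi(t)\ge Y_{\pi_2}(t)\}\tag{22}
$$

for all $u,t,\pi_1,\pi_2$. There are at most $K^6T^6$ of them. Since the opponent is oblivious, they do not depend on the heights.

For a fixed set and a fixed $l$, the probability that it contains at least $\Lambda$ plans of height $l$ and none higher is at most $2^{-\Lambda}$. The height events of Step 1 are that this occurs for no set (22) and no $l<\Lambda$, and that all heights are below $\Lambda$.

For an eligible plan, (17) gives

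$$
U_\pi+1\le103F,\qquad U_\pi\le\hat U_\pi+135\alpha F\le\hat U_\pi+F/\Lambda.
$$

The sum defining $\hat Y_\pi$ telescopes on each of the at most two constant pieces of $\pi$. By (13), each piece has error at most $\alpha(4F+U_\pi+1)$. So $|\hat Y_\pi-Y_\pi|\le250\alpha F$.

Among the contenders of height $l$, let $\pi_1$ maximize $U$ and $\pi_2$ minimize $Y$. The set (22) contains all these contenders. A higher plan $\pi'$ in this set would be eligible, since

$$
\hat U_{\pi'}\le U_{\pi_1}\le(50+(l+1)/\Lambda)F.
$$

It would also satisfy $\hat Y_{\pi'}\ge\hat Y_{\pi_2}-500\alpha F$, although $\pi_2$ is a contender. Hence there is no such $\pi'$, and there are at most $\Lambda^2$ contenders in total. There is at least one, because $\pi^*$ is eligible and a highest eligible plan is a contender.

Thus $q=\tilde q$ is supported on at most $2\Lambda^2$ arms, and $o_k=p_k\ge q_k/2$. Also $v-u\le Q$. If $\pi$ is a contender throughout $[r,t)\subseteq[u,v)$, then (12) for the adviser $(\pi,r)$ gives

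$$
\sum_{s=r}^{t-1}\langle\pi(s)-q(s),X(s)\rangle=O(\Lambda^2/\beta)=O(\alpha F).\tag{23}
$$

Let $R_\pi(t)=\sum_{s=u}^{t-1}\langle\pi(s)-q(s),X(s)\rangle$. Let $\pi$ be eligible at time $t<v$, and hence throughout $[u,t]$. If it was always a contender, (23) bounds $R_\pi(t)$. Otherwise let $r\le t$ be the last round in which it was not. Some higher plan $\pi'$ was then eligible and had $Y_\pi(r)\le Y_{\pi'}(r)+1000\alpha F$. By (23) and $\alpha F\ge1$,

$$
R_\pi(t)\le R_{\pi'}(r)+O(\alpha F).
$$

The height can increase fewer than $\Lambda$ times, so $R_{\pi^*}(v-1)\le O(\alpha\Lambda F)$. Adding one for the last round gives (21).

*Step 8: Summation over epochs.* The lags of $p$ over all epochs add up to $G^*(T+1)-\sum_t\langle p(t),X(t)\rangle$. A passive epoch contributes at most $103\Lambda F$. By (19)–(21), an active epoch contributes at most

$$
c_2\alpha\Lambda F-\frac F{6\Lambda}\,\mathbf 1\{\text{the next epoch is active}\},
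$$

where $c_2$ does not depend on $c_1$. Choose $c_1\ge96c_2$.

Charge the positive term of each active epoch to the preceding epoch. If that epoch has scale $F$, then (18) bounds the charge by $16c_2\alpha\Lambda F\le F/(6\Lambda)$. An active predecessor pays this from its negative term. Only the passive epochs remain, each costing at most $104\Lambda F$.

Their scales are at most $H_i(T)$ and grow by factors of at least four. The total is therefore at most $140\Lambda H_i(T)=O(\Lambda^6\sqrt{Q_i(T+1)})$. By the Azuma–Hoeffding inequality, passing to realized rewards adds at most $\sqrt{\Lambda T}$, and $T\le Q_i(T+1)$. For $\delta=1/T$, the failure event adds at most one to the expectation. □

The next theorem shows that no agent can do substantially better, whatever regret the others accept.

**Theorem 2:** Fix any graph sequence, any agent $i$, and any policy. The policy may depend on the graphs and on $i$, and may use shared randomness and arbitrary messages. Some oblivious opponent forces $\overline{\mathrm{Regret}}_i\ge\sqrt{M_i}/32$, and some adaptive opponent forces $\overline{\mathrm{Regret}}_i\ge\sqrt{C_i}/160$.

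**Proof:** The *cone* of $[s,t)$ is the set of pairs $(j,r)$ with $s\le r<t$ and $j\in\mathcal S_i(r,t)$. It contains $(i,r)$ for all such $r$. By (1), every choice in the cone is determined by the agents' random seeds, the history before round $s$, and the earlier rewards received in the cone.

*Oblivious opponent.* Let $[s,t)$ attain $M_i$. Put $L=t-s$, $\kappa=\kappa_i(s,t)$, and $\eta=\frac18\sqrt{\min\{1,\kappa/L\}}$. Rewards are zero outside the interval. Inside it they are independent Bernoulli variables. Under $\mathbb P_0$ all means are $1/2$, and under $\mathbb P_k$ arm $k$ has mean $1/2+\eta$ instead.

Let $n_k$ be the number of rounds in which $k$ is chosen in the cone. Then $\sum_kn_k\le LK/\kappa$. By the chain rule, the relative entropy of the seeds and the cone's history under $\mathbb P_0$ with respect to $\mathbb P_k$ is at most $4\eta^2\mathbb E_0n_k$.

By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $k$, is at most $\sqrt{2\eta^2L/\kappa}\le1/4$. The expected regret to arm $k$ under $\mathbb P_k$, averaged over $k$, is thus at least

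$$
\eta L\Big(1-\frac1K-\frac14\Big)\ge\frac{\sqrt{M_i}}{32}.
$$

Some fixed reward table attains this value.

*Adaptive opponent.* Take a partition attaining $C_i$. In each part $[s,t)$, place as many disjoint blocks as possible of length

$$
d=\max\big\{1,\lfloor\min\{t-s,\kappa_i(s,t)\}/2\rfloor\big\}.
$$

They cover at least half of the part, and $d\ge\min\{t-s,\kappa_i(s,t)\}/4$. Numbering all blocks in time order, we get $V=\sum_bd_b^2\ge C_i/8$. Before the last round of a block, its cone makes at most $(K-1)/2$ choices.

Draw independent uniform signs $\varepsilon_{b,k}$ for $k<K$. In block $b$, arm $k<K$ pays $(1+\varepsilon_{b,k})/2$ up to and including the first round in which it is chosen in the cone of the block, or throughout the block if there is no such round. All other rewards, including those of arm $K$, equal $1/2$. For fixed signs this is a deterministic adaptive opponent.

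Changing $\varepsilon_{b,k}$ alters no choice in the cone up to and including the round of the first choice of $k$. Hence agent $i$ has expected total reward $T/2$.

Let $\theta_{b,k}\le d_b$ be the number of rounds of block $b$ in which arm $k$ does not pay $1/2$. Given the seeds and the signs of the other arms, $\theta_{b,k}$ depends only on $\varepsilon_{1,k},\dots,\varepsilon_{b-1,k}$. The total reward of arm $k$ is $(T+W_k)/2$, where $W_k=\sum_b\varepsilon_{b,k}\theta_{b,k}$. This is a martingale with symmetric increments bounded by $d_b$. Thus $\mathbb EW_k=0$ and, by induction on the blocks, $\mathbb EW_k^4\le3V^2$.

In each block, at least half of the arms $k<K$ have $\theta_{b,k}=d_b$. So for some $k$,

$$
\mathbb E\Big[W_k\sum_bd_b\varepsilon_{b,k}\Big]=\sum_bd_b\,\mathbb E\theta_{b,k}\ge\frac V2.
$$

Let $W=\mathbb E[W_k\mid\varepsilon]$. The Cauchy–Schwarz inequality gives $\mathbb EW^2\ge V/4$, and Jensen's inequality gives $\mathbb EW^4\le3V^2$. By Hölder's inequality,

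$$
\mathbb E\max\{W,0\}=\frac{\mathbb E|W|}2\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt V}{28}.
$$

Comparing with the better of arms $k$ and $K$, the pseudo-regret averaged over the signs is at least $\sqrt V/56\ge\sqrt{C_i}/160$. Some choice of signs attains this value. □

We now specialize to the uniform connectivity mentioned in [7].

**Proposition 1:** Suppose that the union of any $B$ consecutive graphs is strongly connected, and let $J=T\min\{T,K\}$. Then every agent satisfies

$$
M_i\le\min\Big\{J,\ T\Big(1+\frac KN\Big)+KB\Big\},\qquad C_i\le\min\Big\{J,\ T\Big(1+\frac KN+\sqrt{KB}\Big)\Big\}.
$$

Both bounds are attained up to absolute constants, for every agent, by a directed cycle that is present only in every $B$th round.

**Proof:** Let $L=t-s$. Going back by $B$ rounds adds an agent to $\mathcal S_i$ unless it is already $\mathcal V$. Thus $|\mathcal S_i(s,t)|\ge\min\{N,L/B\}$ and

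$$
c_i(s,t)\le L(1+K/N)+\min\{L^2,KB\}.
$$

The upper bounds follow from $\min\{L^2,KB\}\le L\sqrt{KB}$ and $c_i(s,t)\le L\min\{T,K\}$.

On the cycle, $|\mathcal S_i(s,t)|\le\min\{N,2+L/B\}$. Hence $\kappa_i(s,t)$ is at least a constant times $1+K/N+\min\{K,KB/L\}$. The interval $[1,T+1)$ gives the lower bound for $M_i$. For $C_i$, take the better of this interval and consecutive intervals of length $\lceil\min\{T,K,\sqrt{KB}\}\rceil$. □

Slow communication therefore adds only $\tilde O(\sqrt{KB})$ to the regret against an oblivious opponent. Against an adaptive opponent it can add $(KB)^{1/4}\sqrt T$, up to the single-player regret.

## 4. Examples

The following examples are evaluated from (2), not by simulation. Regret rates are stated up to logarithmic factors.

**Fixed directed graphs.** Let $n_i(d)$ count the agents with a path of length at most $d$ to $i$, including $i$. Put $g_i(d)=\min\{d,\max\{1,K/n_i(d)\}\}$. Then

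$$
M_i=\max_{d\le T}d\,g_i(d),\qquad C_i=\Theta\Big(T\max_{d\le T}g_i(d)\Big).
$$

Since $g_i(d)\le1+K/n_i(1)$, the rate of [3] holds on directed graphs, against adaptive opponents, and with high probability.

**Paths.** On an undirected path with $N,T\ge K$, the optimal regret is $\sqrt T$ against an oblivious opponent and $K^{1/4}\sqrt T$ against an adaptive one. The rate of [2] can thus be improved in the first case, and is the optimal individual rate in the second.

**Outages.** Let $N\ge K$. Suppose that agent $i$ hears all agents in every round, except in separate outages of lengths $L_1,\dots,L_m$ in which it hears nobody. Its optimal regrets against oblivious and adaptive opponents are, respectively,

$$
\sqrt{T+\max_bL_b\min\{L_b,K\}}\qquad\text{and}\qquad\sqrt{T+\sum_bL_b\min\{L_b,K\}}.
$$

Only the longest outage matters in the first case, whereas all outages count in the second.

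## 5. Conclusion

For common rewards and unrestricted messages, we characterized the optimal regret of every agent on every predetermined directed time-varying network, up to a factor $O(\ln^6(NKT))$. It is $\sqrt{M_i}$ against oblivious opponents and $\sqrt{C_i}$ against adaptive ones. All agents attain these values together without knowing the graphs, provided that the mode matches the opponent. The constants and logarithmic factors are large, and the policy relays complete records. Reducing these costs, and allowing the links to react to the play, remain open.
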